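\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\lo}{\underline{a}}
\newcommand{\up}{\overline{a}}

\title{Dynamic Lee Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee bounds and their covariate-based generalization require that compliers and defiers never share a covariate value. I study this requirement in a dynamic threshold model of selection. If shocks have full support and state dependence exceeds the direct effect of treatment, the requirement fails once the effect on selection has changed sign, as it is estimated to do in Job Corps. I then derive bounds that allow both types. Under non-negative first-order state dependence and unrestricted unobservables, the total variation of the selection effect over time replaces its current size in the trimming rule. These bounds have no sensitivity parameter and are sharp for repeated cross sections and for absorbing selection. With a known propensity score, they have a root-$N$ normal estimator under density, margin and first-stage rate conditions. Finally, suppose shocks are logistic and a fixed effect has an unrestricted distribution. Given suitable pre-treatment data and a checkable no-ties condition, the joint law of the two potential selection histories is point identified. This gives closed-form sharp bounds for the full panel.
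\end{abstract}

\section{Introduction}

In many experiments the outcome exists only for people who are in a certain state. Wages require employment, quality of life requires survival, and a survey answer requires staying in the panel. Since treatment can move people in and out of the state, researchers bound the effect for the always-takers, who would be in it under either assignment. \citet{Lee} does so by assuming that treatment moves everyone in the same direction. \citet{Semenova} lets the direction depend on baseline covariates, calls this conditional monotonicity, and closes by leaving its relaxation open.

Both papers study Job Corps one week at a time. Yet the most visible feature of that experiment is dynamic. The program first lowers employment, while participants are in training, and later raises it. Employment is persistent, so some of the jobs forgone during training would still be held after the program has begun to create others. The estimated employment effect reaches zero at week 90. Monotonicity reads this zero as saying that nobody's employment is affected. A dynamic model reads it as two groups of equal size that cancel.

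This paper develops Lee bounds for dynamic selection. The starting point is a threshold model with state dependence, in the tradition of \citet{Heckman}, in which the direct effect of treatment depends on the date and on covariates. Theorem \ref{thm:rev} assumes that shocks have full support and that state dependence exceeds the direct effect. Conditional monotonicity then holds if and only if the direct effect has never changed sign. In this model, the lock-in pattern of Job Corps contradicts the assumption.

The second result says what remains true when the unobservables are unrestricted. The model is then equivalent to \emph{flow monotonicity}: in a given week and covariate group, treatment does not create both new compliers and new defiers. Let $\tau_t(x)$ be the conditional average effect on selection at date $t$. Conditional monotonicity sets the combined share of compliers and defiers at date $T$ equal to $|\tau_T(x)|$. Flow monotonicity bounds it by
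\[
\sum_{t=1}^T|\tau_t(x)-\tau_{t-1}(x)|.
\]
Theorem \ref{thm:tv} turns this into bounds on the always-takers' effect. They are sharp for repeated cross sections, and for panels in which selection is absorbing, such as death or permanent attrition. They equal the generalized Lee bounds when $t\mapsto\tau_t(x)$ is monotone.

The third result point identifies the share of defiers. Suppose the shocks are logistic and each person has a fixed effect whose distribution is unrestricted. Given suitable pre-treatment data and no ties between the two arms' indices at different dates, Theorem \ref{thm:logit} identifies the probability of every pair of potential selection histories. This holds with a fixed number of dates, although each person is seen in one arm and the data reveal only finitely many moments of the fixed effect. The sharp bounds trim both arms, by amounts that depend on the post-treatment history.

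Theorem \ref{thm:clt} gives a debiased, root-$N$ normal estimator of the bounds in Theorem \ref{thm:tv}. It assumes a known propensity score and density, margin and rate conditions of the kind used by \citet{Semenova}.

\paragraph{Literature review.}
Trimming bounds go back to \citet{HM} and \citet{ZR}. \citet{HKV} and \citet{JLS} study inference on them with covariates. The closest work on relaxing monotonicity is \citet{SKK}, who derive and efficiently estimate sharp bounds either with no restriction on defiers or with a cap chosen by the researcher. \citet{Noack} and \citet{Okamoto} also index violations by a sensitivity parameter. Here the cap is determined by the time path of selection. To aggregate over covariates I use the scalar price equation of \citet{SKK}. Panel data enter the bounds of \citet{RNBZ} and \citet{Viviens} for a different purpose, as a substitute for random assignment.

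\citet{HL} emphasize dynamic selection in training experiments, and \citet{Torgovitsky} bounds state dependence itself. \citet{VRW} are close in spirit. They link the two arms through restrictions on transitions, including common shocks, in order to bound effects on transition probabilities. Coupling two processes by common independent shocks is classical; see \citet{OS} for a causal use. In dynamic logit models, \citet{AC}, \citet{DGK} and \citet{Dano} identify average marginal effects from the rational form of the likelihood. Theorem \ref{thm:logit} builds on this idea. Its new step is to combine the moments from two randomized arms, which recovers probabilities involving both potential histories at once.

Section \ref{sec:cm} reviews generalized Lee bounds and studies sign reversal. Sections \ref{sec:tv} and \ref{sec:logit} give the identification results. Section \ref{sec:est} defines the estimator and Section \ref{sec:asy} its asymptotic theory. Section \ref{sec:jc} returns to Job Corps. Proofs are in Appendix \ref{app}.

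\section{Bounds under conditional monotonicity}\label{sec:cm}

\subsection{Overview of the results of \citet{Semenova}}

Let $D\in\{0,1\}$ be the treatment and $X$ the baseline covariates. Let $\bS(d)=(S_1(d),\dots,S_T(d))\in\{0,1\}^T$ be the potential selection history and $Y(d)$ the potential outcome at date $T$. The baseline state $S_0=S_0(1)=S_0(0)$ precedes assignment. The data are $W=(X,D,\bS,S_TY)$, where $\bS=\bS(D)$ and $Y=Y(D)$. The target is
\[
\beta_0=\E[Y(1)-Y(0)\mid S_T(1)=S_T(0)=1].
\]

\begin{assumption}[Conditional independence]\label{as:ci}
All potential outcomes and latent variables are jointly independent of $D$ given $X$. For $d=0,1$, $\mu_d(X):=\Pr(D=d\mid X)>0$ and $\E|S_T(d)Y(d)|<\infty$.
\end{assumption}

Nowhere in the paper do I restrict how $Y(1)$ and $Y(0)$ depend on the unobservables that drive selection.

A person is an always-taker, complier, defier or never-taker \emph{at date $t$} if $(S_t(1),S_t(0))$ equals $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. Define
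\[
s_t(d,x)=\Pr(S_t=1\mid D=d,X=x),\qquad \tau_t(x)=s_t(1,x)-s_t(0,x),
\]
and let $a_t(x)$ be the always-takers' share at date $t$ given $X=x$. The shares of compliers and defiers are
\begin{equation}\label{eq:shares}
s_t(1,x)-a_t(x)\qquad\text{and}\qquad s_t(0,x)-a_t(x).
\end{equation}

For a measure $\nu$ on $\mathbb R$ with mass $m$, let $Q$ be the quantile function of $\nu/m$. For $0\le a\le m$, the totals over its top and bottom $a$ units of mass are
\[
U(\nu,a)=\int_{m-a}^mQ(v/m)\,dv,\qquad L(\nu,a)=\int_0^aQ(v/m)\,dv .
\]
Let $\nu_{d,x}(\cdot)=\Pr(S_T=1,Y\in\cdot\mid D=d,X=x)$ and
\[
\Psi_U(a,x)=U(\nu_{1,x},a)-L(\nu_{0,x},a),\qquad \Psi_L(a,x)=L(\nu_{1,x},a)-U(\nu_{0,x},a).
\]
Both are continuous in $a$. The first is concave and the second is convex.

\emph{Conditional monotonicity} holds at date $t$ and covariate value $x$ if one of the shares in \eqref{eq:shares} is zero. Equivalently, $a_t(x)$ equals
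\begin{equation}\label{eq:up}
\up_t(x):=\min\{s_t(0,x),s_t(1,x)\}.
\end{equation}
The generalized Lee bounds are $\E\Psi_\star(\up_T(X),X)/\E\up_T(X)$ for $\star\in\{L,U\}$.

\subsection{Sign reversal}

Consider the dynamic threshold model
\begin{equation}\label{eq:model}
S_t(d)=1\{g_t(X)\,d+\gamma_tS_{t-1}(d)\ge V_t\},\qquad t=1,\dots,T.
\end{equation}
The function $g_t$ is the direct effect of treatment. State dependence $\gamma_t\ge0$ and the shock $V_t$ are random variables. They may depend on $X$ and be serially dependent, so they absorb time effects and individual effects.

\begin{theorem}[Sign reversal]\label{thm:rev}
Suppose Assumption \ref{as:ci} and \eqref{eq:model} hold with $\gamma_t>|g_t(X)|$. Suppose each $V_t$ has a density that is positive on $\mathbb R$ given $(X,S_0,\gamma_1,\dots,\gamma_t,V_1,\dots,V_{t-1})$. Then, for almost every $x$:
\begin{enumerate}
\item[(i)] conditional monotonicity holds at date $T$ if and only if $g_1(x),\dots,g_T(x)$ are all non-negative or all non-positive;
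\item[(ii)] it fails at date $T$ if $\tau_r(x)\ne0$ and $\tau_r(x)\tau_T(x)\le0$ for some $r<T$.
\end{enumerate}
\end{theorem}

The inequality $\gamma_t>|g_t|$ says that having had a job last week matters more for this week's employment than the assignment does. The density condition holds in dynamic probit and logit models with any distribution of individual effects. The condition in (ii) involves only observable selection rates.

\section{Dynamic Lee Bounds}\label{sec:tv}

In this section I keep \eqref{eq:model} and drop every restriction on its unobservables other than $\gamma_t\ge0$. Call a person a \emph{new} defier at date $t$ if she is a defier at $t$ and was not one at $t-1$. Define new compliers in the same way.

\begin{assumption}[Flow monotonicity]\label{as:fm}
For each $t\le T$ and almost every $x$, either new defiers or new compliers at date $t$ have probability zero given $X=x$.
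\end{assumption}

The excluded type is unknown and may vary freely with $t$ and $x$. The next lemma is a dynamic analog of the equivalence in \citet{Vytlacil}.

\begin{lemma}[Threshold representation]\label{lem:rep}
Assumption \ref{as:fm} holds if and only if selection has a representation \eqref{eq:model} with $\gamma_t\ge0$. Conditional monotonicity holds at every date if and only if there is such a representation with $\gamma_t=0$.
\end{lemma}

Write $\Delta s_t(d,x)=s_t(d,x)-s_{t-1}(d,x)$, with the conventions $s_0(d,x)=0$, $\tau_0(x)=0$ and $\lo_0(x)=0$. Define recursively
\begin{equation}\label{eq:lo}
\lo_t(x)=\max\Big\{\lo_{t-1}(x)+\min\{\Delta s_t(0,x),\Delta s_t(1,x)\},\ \ s_t(0,x)+s_t(1,x)-1,\ \ 0\Big\}.
\end{equation}
The last two arguments form the Fr\'echet lower bound. When they never bind,
\[
\lo_T=\frac{s_T(0)+s_T(1)}2-\frac12\sum_{t=1}^T|\tau_t-\tau_{t-1}|,
\qquad\text{whereas}\qquad
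\up_T=\frac{s_T(0)+s_T(1)}2-\frac12|\tau_T|.
\]

\begin{definition}[Dynamic Lee bounds]\label{def:dlb}
Let $I(x)=[\lo_T(x),\up_T(x)]$. The bounds $\beta_L$ and $\beta_U$ solve
\begin{equation}\label{eq:root}
\E\min_{a\in I(X)}\{\Psi_L(a,X)-\beta_La\}=0,\qquad
\E\max_{a\in I(X)}\{\Psi_U(a,X)-\beta_Ua\}=0 .
\end{equation}
\end{definition}

\begin{theorem}[Dynamic Lee bounds]\label{thm:tv}
Suppose Assumptions \ref{as:ci} and \ref{as:fm} hold and $\E\lo_T(X)>0$. Then the roots in \eqref{eq:root} exist and are unique, $a_T(X)\in I(X)$ almost surely, and $\beta_L\le\beta_0\le\beta_U$. Suppose in addition that either
\begin{enumerate}
\item[(a)] the data are repeated cross sections, which reveal only the laws of $(X,D,S_t)$ for $t<T$ and of $(X,D,S_T,S_TY)$; or
\item[(b)] the law of $W$ is known and selection is absorbing, that is, $S_1(d)\ge\dots\ge S_T(d)$.
\end{enumerate}
Then every measurable function with values in $I(x)$ is the always-takers' share of some process that satisfies both assumptions and matches the data. The identified set for $\beta_0$ is exactly $[\beta_L,\beta_U]$.
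\end{theorem}

Since $\up_T(x)\in I(x)$, these bounds contain the generalized Lee bounds. They therefore remain valid if conditional monotonicity holds at date $T$ alone. If $\tau_0(x),\dots,\tau_T(x)$ is monotone for every $x$, then $\lo_T=\up_T$ and the two sets of bounds agree. In that case the generalized Lee bounds need only flow monotonicity. Otherwise the past effect on selection matters, and both arms may have to be trimmed at the same $x$.

When recurrent histories are linked across dates, $[\beta_L,\beta_U]$ is valid but need not be sharp. Section \ref{sec:logit} uses the linked histories.

\begin{remark}[Lock-in]
Suppose that, for every $x$, $g_t(x)\le0$ up to a date $r$ and $g_t(x)\ge0$ afterwards. There are no compliers at $r$ and no new defiers after $r$. The share of defiers at $T$ is thus at most $|\tau_r(x)|$, the depth of the lock-in. Groups that recover at different speeds can have $\tau_T(x)$ of different signs, even though the program acts on all of them in the same direction every week.
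\end{remark}

\section{Point-Identified Trimming Shares}\label{sec:logit}

In this section I separate permanent heterogeneity from transitory shocks. In exchange, selection may depend on the whole past, which allows for duration dependence and work experience. Flow monotonicity is not imposed. Let $\Lambda$ be the logistic CDF.

\begin{assumption}[Logit selection with a fixed effect]\label{as:logit}
For unknown functions $\theta_t$ with values in $[-\infty,\infty]$,
\begin{equation}\label{eq:logit}
S_t(d)=1\big\{\alpha+\theta_t\big(d,X,S_1(d),\dots,S_{t-1}(d)\big)\ge\varepsilon_t\big\},
\end{equation}
where $\varepsilon_1,\dots,\varepsilon_T$ are i.i.d.\ logistic and independent of $(X,\alpha)$, and $\alpha$ is real-valued. The researcher maintains one of the following.
\begin{enumerate}
\item[(a)] (Proxy.) $X=(X',R)$ with $R$ binary and $\Pr(R=1\mid X',\alpha)=\Lambda(\alpha)$. The indices $\theta_t$ do not depend on $R$.
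\item[(b)] (Pre-treatment weeks.) $X=(X',S_{-2},S_{-1},S_0)$, where $X'$ includes $S_{-3}$, and
\[
\theta_t=\omega_t(d,X')+\gamma(X')S_{t-1}(d),\qquad\gamma(X')\ne0,
\]
with finite coefficients. The same equation holds at $t=-2,-1,0$ with $\omega_t=0$. The shocks $\varepsilon_{-2},\dots,\varepsilon_T$ are i.i.d.\ logistic and independent of $(X',\alpha)$.
\item[(c)] (No fixed effect.) $\alpha=0$.
\end{enumerate}
\end{assumption}

In cases (a) and (b), the law of $\alpha$ given $X'$ is unrestricted. Case (a) leaves the dynamics free and uses one baseline indicator that loads on the same fixed effect. Case (b) is the usual dynamic logit, with free time effects and treatment effects after assignment. Case (c) can reproduce any law of the observed histories, and for $T=1$ it amounts to conditional monotonicity.

\begin{assumption}[No ties]\label{as:ties}
In cases (a) and (b), for almost every $x$ and all $t\ne r$, no finite value of $\theta_t(1,x,\cdot)$ equals a value of $\theta_r(0,x,\cdot)$, among histories of positive probability.
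\end{assumption}

Indices may repeat within an arm. They are identified without Assumption \ref{as:ties}, so the assumption is a property of the observed distribution.

For a history $h\in\{0,1\}^T$ with $h_T=1$, define
\begin{align*}
\nu_{d,h,x}(\cdot)&=\Pr(\bS=h,Y\in\cdot\mid D=d,X=x),\\
a_{d,h}(x)&=\Pr(\bS(d)=h,\ S_T(1-d)=1\mid X=x).
\end{align*}
The second quantity is the mass of always-takers with history $h$ in arm $d$.

\begin{theorem}[Identification of all principal strata]\label{thm:logit}
Under Assumptions \ref{as:ci}, \ref{as:logit} and \ref{as:ties}, the law of $W$ point identifies the joint law of $(X,\bS(1),\bS(0))$. If $\E a_T(X)>0$, the identified set for $\beta_0$ is the interval with upper endpoint
\begin{equation}\label{eq:hist}
\frac{\E\sum_{h:\,h_T=1}\big[U(\nu_{1,h,X},a_{1,h}(X))-L(\nu_{0,h,X},a_{0,h}(X))\big]}{\E a_T(X)} .
\end{equation}
The lower endpoint is obtained by exchanging $U$ and $L$.
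\end{theorem}

To see why the fixed effect is not an obstacle, note that for $c\ne c'$,
\[
\Lambda(\alpha+c)\Lambda(\alpha+c')=\frac{e^{c'}\Lambda(\alpha+c)-e^{c}\Lambda(\alpha+c')}{e^{c'}-e^{c}} .
\]
The probability of a pair of potential histories multiplies transition probabilities from different arms. The identity turns such a product into a sum of terms that each belong to one arm. Each arm identifies the means of its own terms, and randomization gives $\alpha$ the same law in both arms.

For absorbing selection with no fixed effect and positive selection rates, the always-takers' share is simply
\[
a_T(x)=\min_d s_1(d,x)\prod_{t=2}^T\min_d\frac{s_t(d,x)}{s_{t-1}(d,x)} .
\]
Conditional monotonicity takes a single minimum outside the product.

\section{Overview of Estimation}\label{sec:est}

This section estimates the bounds of Definition \ref{def:dlb} from i.i.d.\ copies of $W$. I describe $\widehat\beta_U$. The estimator $\widehat\beta_L$ is minus the same estimator applied to $-Y$.

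\subsection{Debiased moment function}

Let $Q^d(u,x)$ be the quantile function of $Y$ given $S_T=1$, $D=d$ and $X=x$. Let $a^*(x)$ maximize $\Psi_U(a,x)-\beta_Ua$ over $I(x)$. The trimming thresholds and the shadow price of the share are
\begin{equation}\label{eq:q}
q_1=Q^1\Big(1-\frac{a^*}{s_T(1)}\Big),\qquad q_0=Q^0\Big(\frac{a^*}{s_T(0)}\Big),\qquad\lambda=q_1-q_0-\beta_U,
\end{equation}
where $x$ is suppressed.

Collect the selection rates in $s(x)\in[0,1]^{2T}$. In each minimum and maximum of \eqref{eq:up} and \eqref{eq:lo}, keep the first listed argument that attains the extremum at $s(x)$. With these choices frozen, $\up_T$ and $\lo_T$ become affine functions $\overline\ell_x$ and $\underline\ell_x$ on $\mathbb R^{2T}$. Let $\Gamma$ be the vector with entries
\[
s_t(d,X)+\frac{1\{D=d\}}{\mu_d(X)}\big(S_t-s_t(d,X)\big).
\]
With $z^+=\max(z,0)$ and $z^-=(-z)^+$, the moment function is
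\begin{equation}\label{eq:m}
m=\frac{DS_T}{\mu_1(X)}(Y-q_1)^++\frac{(1-D)S_T}{\mu_0(X)}(q_0-Y)^+
+\lambda^+\,\overline\ell_X(\Gamma)-\lambda^-\,\underline\ell_X(\Gamma)+\beta_Ua^* .
\end{equation}
The first two terms use the representation of trimmed means in \citet{RU}. The next two correct for estimation of whichever end of $I(X)$ binds.

\subsection{The estimator}

\begin{definition}[Cross-fitted estimator]\label{def:est}
Split the sample into a fixed number of equal folds, as in \citet{DML}, and take a tolerance $\rho_N>0$. For each fold:
\begin{enumerate}
\item On the other folds, compute fits $\widehat s,\widehat Q^0,\widehat Q^1$ and a pilot value $\widetilde\beta$. Let $\widehat I$ and $\widehat\Psi_U$ be the plug-in versions of $I$ and $\Psi_U$.
\item Let $\widehat a(x)$ be the smallest maximizer of $\widehat\Psi_U(a,x)-\widetilde\beta a$ over $\widehat I(x)$.
\item In each minimum and maximum of \eqref{eq:up} and \eqref{eq:lo}, keep the first listed argument that is within $\rho_N$ of the extremum at $\widehat s(x)$. This gives affine functions $\widehat{\overline\ell}_x$ and $\widehat{\underline\ell}_x$.
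\item For $i$ in the fold, compute $\widehat m_i$ from \eqref{eq:q}--\eqref{eq:m}, using these functions and $(\widehat s,\widehat Q,\widehat a,\widetilde\beta)$ in place of $(s,Q,a^*,\beta_U)$.
\end{enumerate}
Set $\widehat\beta_U=\sum_{i=1}^N\widehat m_i\big/\sum_{i=1}^N\widehat a(X_i)$.
\end{definition}

The tolerance in Step 3 extends the treatment of the boundary in \citet{Semenova} to every comparison in the recursion.

\section{Asymptotic Theory for Dynamic Lee Bounds}\label{sec:asy}

\begin{assumption}[Overlap and outcome density]\label{as:reg}
$T$ is fixed and $\mu_d$ is known. For some $\kappa>0$, $\mu_d(x)\ge\kappa$ and $s_T(d,x)\ge\kappa$. Given $S_T=1$, $D=d$ and $X=x$, the outcome is supported on a subinterval of $[-M,M]$, on which its density lies between $1/C_f$ and $C_f$.
\end{assumption}

A \emph{gap} is the distance, evaluated at $s(X)$, between a minimum or maximum in \eqref{eq:lo}, or in \eqref{eq:up} at $t=T$, and one of its arguments.

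\begin{assumption}[Margin]\label{as:margin}
There is $C<\infty$ such that every gap $G$ satisfies $\Pr(0<G\le u)\le Cu$ for all $u>0$.
\end{assumption}

Exact ties may have any probability. For example, the selection effect may be constant over a stretch of weeks.

\begin{assumption}[First-stage rates]\label{as:rates}
The fits satisfy $\widehat s\in[0,1]^{2T}$, $\widehat s_T\ge\kappa/2$, $|\widehat Q^d|\le M$ and $|\widetilde\beta|\le2M$. Each $\widehat Q^d(\cdot,x)$ is continuous and non-decreasing. In addition, $\rho_N=o(N^{-1/4})$ and
\[
\sup_x\|\widehat s(x)-s(x)\|_\infty=o_P(\rho_N),\qquad
\Big\|\sup_{u\in[0,1]}|\widehat Q^d(u,X)-Q^d(u,X)|\Big\|_{L_2}+|\widetilde\beta-\beta_U|=o_P(N^{-1/4}).
\]
The same holds for the lower bound.
\end{assumption}

The pilot rate is not an extra burden. Step 5 of the proof shows that a plug-in solution of \eqref{eq:root} attains it.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
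Suppose Assumptions \ref{as:ci} and \ref{as:reg}--\ref{as:rates} hold and $\E\lo_T(X)>0$. Let $\varphi_U=(m-\beta_Ua^*(X))/\E a^*(X)$, and let $\varphi_L$ be minus its counterpart for $-Y$. Then
\[
\sqrt N\begin{pmatrix}\widehat\beta_L-\beta_L\\ \widehat\beta_U-\beta_U\end{pmatrix}\Rightarrow N(0,\Omega),\qquad\Omega=\mathrm{Var}\begin{pmatrix}\varphi_L\\ \varphi_U\end{pmatrix},
\]
and the sample analog $\widehat\Omega$ is consistent.
\end{theorem}

If $\Omega$ has a positive diagonal, widening each estimated endpoint by $1.96$ standard errors gives an interval that covers $[\beta_L,\beta_U]$ with limiting probability at least $95\%$. As in \citet{Semenova}, coverage is pointwise in the data generating process. The theorem does not cover the bounds \eqref{eq:hist}.

\section{Job Corps revisited}\label{sec:jc}

\citet{Semenova} finds no group with a positive employment effect in the first weeks, and a positive effect for about nine in ten applicants by week 208. At week 90 the average effect is $0.001$, and the basic Lee bounds on the log wage effect are $[0.048,0.049]$. Her estimate of the always-takers' share in that week is $44\%$. With no restriction on defiers, \citet{SKK} report a lower bound of $6.7\%$ based on baseline earnings and household income.

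I do not re-estimate these data. A two-date example with the same pattern shows what is at stake. There are no covariates. Employment at date 1 is $0.5$ under control and $0.4$ under treatment. At date 2, the employed keep their jobs with probability $0.90$ under control and $0.95$ under treatment. The others find jobs with probability $0.10$ and $0.20$. Both arms therefore have employment $0.5$ at date 2. Given any history, observed log wages are uniform on $[0,1]$ under control and on $[0.05,1.05]$ under treatment.

\begin{center}
\begin{tabular}{lcc}
\toprule
Assumption on selection & Always-takers' share & Bounds on $\beta_0$\\
\midrule
Conditional monotonicity & $0.50$ & $\{0.05\}$\\
Theorem \ref{thm:logit}, case (c) & $0.43$ & $[-0.075,\ 0.175]$\\
Theorem \ref{thm:tv} & $[0.40,\ 0.50]$ & $[-0.15,\ 0.25]$\\
None & $[0,\ 0.50]$ & $[-0.95,\ 1.05]$\\
\bottomrule
\end{tabular}
\end{center}

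In the second row, compliers and defiers each make up $7\%$ of the population. The treated histories $(1,1)$ and $(0,1)$ retain mass $0.36$ of $0.38$ and $0.07$ of $0.12$. The control histories retain $0.38$ of $0.45$ and all of $0.05$. The static bounds collapse to a positive number, although the true effect can be negative.

\paragraph{Conclusion.}
When selection is persistent, its current rates do not determine how much to trim. Earlier rates bound the share of defiers under flow monotonicity, and linked histories identify it in the logit model. Closed-form sharp bounds for linked recurrent histories with unrestricted shocks, and inference for \eqref{eq:hist}, remain open.

\appendix
\section{Proofs}\label{app}

\subsection{A technical lemma}

The first moment of a submeasure of $\nu$ with mass $a$ lies in $[L(\nu,a),U(\nu,a)]$, and the bottom and top submeasures attain the two ends \citep{HM}.

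\begin{lemma}[Trimming by cells]\label{lem:trim}
Fix the joint law of $X$, $\bS(1)$, $\bS(0)$ and any latent selection variables. Partition $\{S_T(d)=1\}$ into cells $k$ defined by $\bS(d)$, and let $a_{d,k}(x)$ be the conditional mass of always-takers in cell $k$. Among all outcomes $Y(1),Y(0)$ with given integrable cell measures $\nu_{d,k,x}$, the quantity $\E[(Y(1)-Y(0))S_T(1)S_T(0)]$ ranges exactly over an interval. Its upper end is
\[
\E\sum_k\big[U(\nu_{1,k,X},a_{1,k}(X))-L(\nu_{0,k,X},a_{0,k}(X))\big],
\]
and its lower end is obtained by exchanging $U$ and $L$.
\end{lemma}

\begin{proof}
The always-takers' outcomes in cell $k$ form a submeasure of $\nu_{d,k,x}$ with mass $a_{d,k}(x)$. This gives both inequalities. For the upper end, draw $Y(1)$ for the always-takers in cell $k$ from the normalized top submeasure, and for the other members of the cell from the normalized remainder. Draw $Y(0)$ in the same way from the bottom submeasure. This reproduces every $\nu_{d,k,x}$. The lower end is symmetric, and mixtures of the two constructions give the values in between.
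\end{proof}

\subsection{Proofs for Sections \ref{sec:cm} and \ref{sec:tv}}

Unless an expectation over $X$ appears, I condition on $X=x$ and suppress $x$.

\begin{proof}[Proof of Theorem \ref{thm:rev}]
A defier at $t-1$ remains one if $g_t<V_t\le\gamma_t$. A complier at $t-1$ remains one if $0<V_t\le g_t+\gamma_t$. Both intervals have positive length, and so positive conditional probability. Hence a type that has positive probability at some date $r\le T$ has positive probability at $T$.

If all $g_t\ge0$, induction on $t$ gives $S_t(1)\ge S_t(0)$. The case of all $g_t\le0$ is symmetric. Now suppose $g_r\ne0$. The event $S_{r-1}(1)=S_{r-1}(0)$ has positive probability: it is sure if $r=1$, and otherwise occurs when $V_{r-1}\le-|g_{r-1}|$. On this event the two indices at date $r$ differ by $g_r$, and $V_r$ falls between them with positive probability. This creates compliers if $g_r>0$ and defiers if $g_r<0$. If both signs occur, both types are present at $T$. This proves (i).

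For (ii), suppose $\tau_r<0\le\tau_T$. There are defiers at $r$, and hence at $T$. By \eqref{eq:shares} there are at least as many compliers at $T$. The other case is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Suppose \eqref{eq:model} holds and $g_t\ge0$. Then $S_{t-1}(1)\ge S_{t-1}(0)$ implies $S_t(1)\ge S_t(0)$, so there are no new defiers. If $g_t\le0$, there are no new compliers. If also $\gamma_t=0$, the excluded type is absent altogether.

Conversely, if there are no new defiers at $t$, set $g_t=1$. Otherwise set $g_t=-1$. Define $(\gamma_t,V_t)$ by the person's type at date $t$:
\[
\begin{array}{c|cccc}
&\text{always-taker}&\text{complier}&\text{defier}&\text{never-taker}\\ \hline
g_t=1&(0,0)&(0,1)&(2,2)&(0,2)\\
g_t=-1&(0,-1)&(2,1)&(0,0)&(0,1)
\end{array}
\]
Each entry satisfies \eqref{eq:model}. The two entries with $\gamma_t=2$ use the fact that the person had the same type at $t-1$. Under conditional monotonicity, choose the row in which that entry has probability zero.
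\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
\textbf{Step 1. Bounds on the share.} Put $a_0=0$, so that \eqref{eq:shares} is correct at $t=0$. With no new defiers, the share $s_t(0)-a_t$ cannot grow. With no new compliers, $s_t(1)-a_t$ cannot grow. Together with the Fr\'echet bounds, this gives
\begin{equation}\label{eq:poly}
a_t-a_{t-1}\ge\min_d\Delta s_t(d),\qquad (s_t(0)+s_t(1)-1)^+\le a_t\le\up_t,\qquad t=1,\dots,T.
\end{equation}
Induction then gives $a_t\ge\lo_t$.

\textbf{Step 2. Feasible paths.} For each $d$ we have $s_t(d)\ge\up_{t-1}+\min_{d'}\Delta s_t(d')$. Hence $(\up_t)$ satisfies \eqref{eq:poly}. By the induction in Step 1, $\lo_t\le\up_t$, so $(\lo_t)$ satisfies \eqref{eq:poly} too. The constraints are linear in $(a_t)$. They therefore hold for
\[
a_t=w\lo_t+(1-w)\up_t,\qquad w\in[0,1],
\]
and $w=w(x)$ can be chosen to give any $a_T\in I(x)$. Fix such a path. Together with $s_t(0)$ and $s_t(1)$, it defines a law $\pi_t$ on the four types. By the first inequality in \eqref{eq:poly}, at each date the share of compliers or the share of defiers does not grow. In particular, one of them is zero at date 1.

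\textbf{Step 3. Construction in case (a).} Pass from $\pi_{t-1}$ to $\pi_t$ as follows. Leave mass $\min(\pi_{t-1},\pi_t)$ in each type, and distribute the rest proportionally among the types that grow. A type that does not grow receives no entrants. The resulting Markov chain on types satisfies Assumption \ref{as:fm} and has the observed selection rates.

\textbf{Step 4. Construction in case (b).} For $t\ge2$, let $f_d=-\Delta s_t(d)\ge0$ and $z=a_{t-1}-a_t$. Both $\up_t$ and $\lo_t$ are non-increasing from date 1 on. For $\lo_t$, this holds because $\Delta s_t(d)\le0$ and the Fr\'echet lower bound is non-increasing. With \eqref{eq:poly}, this gives $0\le z\le\max(f_0,f_1)$. Suppose $f_0\ge f_1$; the other case is symmetric.

Move mass $f_0-z$ from defiers to never-takers. If $z\ge f_1$, move $z-f_1$ from always-takers to compliers and $f_1$ from always-takers to never-takers. If $z<f_1$, move $z$ from always-takers and $f_1-z$ from compliers, both to never-takers. These moves produce $\pi_t$. No type both sends and receives mass, so they are feasible because $\pi_t\ge0$. They create no defiers, and nobody re-enters the sample. The law of an absorbing history is determined by its marginals, so the chain matches the law of $\bS$ in both arms.

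\textbf{Step 5. Bounds on the effect.} The constructions are explicit, and hence measurable in $x$. Apply Lemma \ref{lem:trim} with the single cell $\{S_T(d)=1\}$; in case (b) this cell is a single history. For a share function $a$, the numerator $n$ of $\beta_0$ satisfies
\[
\E\Psi_L(a(X),X)\le n\le\E\Psi_U(a(X),X).
\]
In cases (a) and (b), every such $n$ is attained by a process that matches the data, with $D$ drawn independently given $X$.

Let $H(b)=\E\max_{a\in I(X)}\{\Psi_U(a,X)-ba\}$. It is continuous, and $H(b')-H(b)\le-(b'-b)\E\lo_T(X)$ for $b'>b$. It thus has a unique root $\beta_U$. Every feasible $a$ satisfies $\E\Psi_U(a(X),X)\le\beta_U\E a(X)$. Equality holds at the smallest pointwise maximizer, which is measurable. So $\beta_U$ is the largest value of $n/\E a(X)$, and likewise $\beta_L$ is the smallest. Since $\Psi_U$ is concave and $\Psi_L$ is convex, the feasible pairs $(n,\E a(X))$ form a convex set. Their ratios fill $[\beta_L,\beta_U]$.
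\end{proof}

\subsection{Proof for Section \ref{sec:logit}}

\begin{proof}[Proof of Theorem \ref{thm:logit}]
Assumption \ref{as:ci} identifies the law of $(X,\bS(d))$ for each $d$. Write $A=e^\alpha$, and call $z=e^{\theta}\in[0,\infty]$ the odds of an index $\theta$. Let $h=(h_1,\dots,h_t)$ be a history of positive probability in arm $d$, with odds $z_1,\dots,z_t$ along it. Its probability given $(X,\alpha)$ is
\begin{equation}\label{eq:ph}
p_h(A)=\prod_{u\le t}\frac{(z_uA)^{h_u}}{1+z_uA}.
\end{equation}
A factor with $z_u\in\{0,\infty\}$ is a deterministic transition and is read as $1$.

\textbf{Step 1. Indices in cases (a) and (c).} In case (c), $\Lambda(\theta_t)$ is an observed transition probability. In case (a), let $z$ be the odds at the date following $h$. Given $X'$, the argument of \citet{Rasch} gives
\[
\frac{\Pr(R=0,\ \text{history }(h,1))}{\Pr(R=1,\ \text{history }(h,0))}
=\frac{\E\big[\frac1{1+A}\,p_h(A)\,\frac{zA}{1+zA}\big]}{\E\big[\frac A{1+A}\,p_h(A)\,\frac1{1+zA}\big]}=z .
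\]

\textbf{Step 2. Indices in case (b).} Condition on $X'$ and let $j=S_{-3}$. For every $A$, the probabilities that $(S_{-2},S_{-1},S_0)$ equals $(1,0,1-j)$ and $(0,1,1-j)$ have ratio $e^{\gamma(2j-1)}$. This identifies $\gamma$, as in \citet{Cox} and \citet{Chamberlain}.

Fix an arm and $t\ge1$, and suppose the indices before date $t$ are identified. Condition also on the history through $t-3$. Let $z$ be the odds at $t-2$. Let $z_j$ and $y_j$ be the odds at $t-1$ and at $t$ when the previous state is $j$. Write $(J_1,J_2,J_3)=(S_{t-2},S_{t-1},S_t)$. Direct calculation gives
\[
\E\big[J_2\,(y_1/z_{J_1})^{1-J_3}\mid A,J_1\big]=\frac{y_1A}{1+y_1A},\qquad
\E\big[(y_1/z)^{J_1}\mid A\big]=\frac{1+y_1A}{1+zA}.
\]
The product of the right-hand sides is $(y_1/z)\E[J_1\mid A]$. Hence $y=y_1$ solves
\begin{equation}\label{eq:quad}
\E\big[J_2\,(y/z_{J_1})^{1-J_3}(y/z)^{J_1}-(y/z)J_1\big]=0 .
\end{equation}
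Moment equations of this kind are due to \citet{Kitazawa} and \citet{HW}; see also \citet{Dano}. It remains to show that they identify the indices globally.

Let $P_{ijk}=\Pr(J_1=i,J_2=j,J_3=k)$. Equation \eqref{eq:quad} is a quadratic with identified coefficients. Its leading coefficient is $P_{110}/(zz_1)>0$ and its constant term is $P_{011}$. Its other root is therefore $zz_1P_{011}/(y_1P_{110})$. Given $A$,
\[
\frac{zz_1\Pr(011\mid A)}{y_1\Pr(110\mid A)}=\frac{z_0+z_0A\,z_1}{1+z_0A},
\]
which lies strictly between $z_0$ and $z_1$. The other root is a weighted average of these ratios, so it too lies strictly between $z_0$ and $z_1$. Exchanging the two states inverts $A$ and all odds. It gives an identified equation for $y_0$ whose only other solution is also strictly between $z_0$ and $z_1$.

An observationally equivalent pair $(y_0',y_1')$ solves both equations and satisfies $y_1'/y_0'=e^\gamma=z_1/z_0$. If it differs from $(y_0,y_1)$, it differs in both coordinates. Then both lie strictly between $z_0$ and $z_1$, which contradicts the value of their ratio. So $(y_0,y_1)$ is identified, and induction on $t$ completes the step.

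\textbf{Step 3. Moments revealed by one arm.} From now on condition on all of $X$. The law of $A$ is then the same in both arms. For $z\in(0,\infty)$, define
\[
\zeta(z,j)=\E(1+zA)^{-j},\qquad n_h(z)=\#\{u\le t:z_u=z\}.
\]
I claim that $\zeta(z,j)$ is identified whenever $1\le j\le n_h(z)$ for some history $h$ of positive probability in either arm.

The rational function \eqref{eq:ph} is bounded at infinity, so it has a partial fraction expansion
\[
p_h(A)=k_0+\sum_z\sum_{j=1}^{n_h(z)}k_{z,j}(1+zA)^{-j}.
\]
The coefficients depend only on the identified indices. The numerator of $p_h$ is a monomial and does not vanish at $A=-1/z$. Hence $k_{z,n_h(z)}\ne0$.

Take expectations and argue by induction on the length $t$ of $h$. The left side is observed. If $z_t\in\{0,\infty\}$, there is nothing new to prove. Otherwise, every moment on the right except $\zeta(z_t,n_h(z_t))$ is identified from the first $t-1$ entries of $h$. That moment has a non-zero coefficient, so it is identified as well.

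\textbf{Step 4. Pairs of histories.} Let $h^1$ and $h^0$ be histories of positive probability in the two arms, with odds $z^1_t$ and $z^0_t$. Write $F_z=zA/(1+zA)$, with $F_0=0$ and $F_\infty=1$. This is increasing in $z$ for every $A$. The two arms share the shock $\varepsilon_t$. Therefore $\Pr(\bS(1)=h^1,\bS(0)=h^0\mid A)$ is a product over $t$ of the factors
\[
\begin{cases}
F_{\min(z^1_t,z^0_t)},&(h^1_t,h^0_t)=(1,1),\\
1-F_{\max(z^1_t,z^0_t)},&(h^1_t,h^0_t)=(0,0),\\
(F_{z^1_t}-F_{z^0_t})\,1\{z^1_t>z^0_t\},&(h^1_t,h^0_t)=(1,0),\\
(F_{z^0_t}-F_{z^1_t})\,1\{z^0_t>z^1_t\},&(h^1_t,h^0_t)=(0,1).
\end{cases}
\]
In case (c), $A=1$ and the product is identified.

In the other cases, each factor is a known rational function of $A$. It is bounded at infinity and has at most simple poles, at $-1/z^1_t$ and $-1/z^0_t$. The pole of the product at $-1/z$ thus has order at most $\#\{t:z\in\{z^1_t,z^0_t\}\}$. If $z$ occurs along only one history $h^d$, this count is $n_{h^d}(z)$. If it occurs along both, Assumption \ref{as:ties} forces all its occurrences to be at a single date, and the count is $1$. By partial fractions, the expectation of the product is a known affine function of the moments identified in Step 3. This identifies the joint law.

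\textbf{Step 5. Sharp bounds.} By Step 4, $a_{d,h}$ and $a_T$ are the same in all structures that match the data. Apply Lemma \ref{lem:trim} with one cell per history. Its construction changes neither the selection process nor the law of $W$. Dividing by $\E a_T(X)$ gives \eqref{eq:hist}.
\end{proof}

\subsection{Proof for Section \ref{sec:asy}}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Fix a fold and condition on the other folds. Constants in $\lesssim$ depend only on $T,\kappa,M,C_f$ and $C$. Let
\[
e(x)=\|\widehat s(x)-s(x)\|_\infty+\max_d\sup_u|\widehat Q^d(u,x)-Q^d(u,x)|+|\widetilde\beta-\beta_U| .
\]
Then $\E e(X)^2=o_P(N^{-1/2})$. I suppress $x$ and write $I=[\lo,\up]$. Minima and maxima preserve Lipschitz continuity, so the endpoints of $\widehat I$ and $I$ differ by $\lesssim e$.

\textbf{Step 1. Stability.} Let $q_d(a)$ be the thresholds in \eqref{eq:q} at share $a$. The derivative of $\Psi_U(a)-\beta_Ua$ is $\lambda(a)=q_1(a)-q_0(a)-\beta_U$. By Assumption \ref{as:reg}, each $q_d(\cdot)$ is Lipschitz and $\lambda(\cdot)$ decreases at rate at least $2/C_f$. The first-order conditions state that $a^*=\lo$ if $\lambda<0$, and $a^*=\up$ if $\lambda>0$. The same holds for $\widehat a$, $\widehat\lambda$ and $\widehat I$.

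Let $a'$ be the point of $I$ nearest to $\widehat a$. Then
\[
|a'-\widehat a|+|\widehat q_d-q_d(a')|+|\widehat\lambda-\lambda(a')|\lesssim e .
\]
Suppose $a'>a^*$. Then $a^*<\up$, so $\lambda\le0$. If $\widehat\lambda<0$, then $\widehat a=\min\widehat I$, and $a'-a^*\le a'-\lo\lesssim e$. If $\widehat\lambda\ge0$, then
\[
(2/C_f)(a'-a^*)\le\lambda-\lambda(a')\le\widehat\lambda-\lambda(a')\lesssim e .
\]
The case $a'<a^*$ is symmetric. Hence
\begin{equation}\label{eq:stab}
|\widehat a-a^*|+|\widehat q_1-q_1|+|\widehat q_0-q_0|+|\widehat\lambda-\lambda|\lesssim e .
\end{equation}

\textbf{Step 2. Choice of branches.} With probability approaching one, every gap is estimated to within $\rho_N$, uniformly in $x$. Work on this event. In Step 3 of Definition \ref{def:est}, an argument with true gap zero is then eligible, and one with true gap above $2\rho_N$ is not.

Let $B$ be the set of $x$ at which some gap lies in $(0,2\rho_N]$. By Assumption \ref{as:margin}, $\Pr(X\in B)\lesssim\rho_N$. Outside $B$, the estimated and true branches agree. On $B$, each date of the recursion adds an error of at most $4\rho_N$. Thus
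\begin{equation}\label{eq:branch}
|\widehat{\overline\ell}(s)-\up|+|\widehat{\underline\ell}(s)-\lo|\lesssim\rho_N1\{x\in B\}.
\end{equation}

\textbf{Step 3. Bias.} Define
\[
\Phi(v_1,v_0)=\int(y-v_1)^+d\nu_{1}(y)+\int(v_0-y)^+d\nu_{0}(y)+(v_1-v_0)a^* .
\]
We have $\Phi(q_1,q_0)=\Psi_U(a^*)$. The gradient of $\Phi$ is $C_f$-Lipschitz and vanishes at $(q_1,q_0)$. By the first-order conditions, $\lambda^+\up-\lambda^-\lo=\lambda a^*$. Hence $\E[m-\beta_Ua^*\mid X]=\Psi_U(a^*)-\beta_Ua^*$, which has mean zero by \eqref{eq:root}.

Because $\mu_d$ is known, the estimated $\Gamma$ has conditional mean $s$. It follows that
\[
\E[\widehat m-\beta_U\widehat a\mid X]-\E[m-\beta_Ua^*\mid X]=R_1+R_2+R_3+R_4,
\]
where
\begin{align*}
R_1&=\Phi(\widehat q_1,\widehat q_0)-\Phi(q_1,q_0),&
R_2&=\widehat\lambda^+(\up-a^*)+\widehat\lambda^-(a^*-\lo),\\
R_3&=(\widetilde\beta-\beta_U)(\widehat a-a^*),&
R_4&=\widehat\lambda^+\big(\widehat{\overline\ell}(s)-\up\big)-\widehat\lambda^-\big(\widehat{\underline\ell}(s)-\lo\big).
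\end{align*}
By \eqref{eq:stab}, $|R_1|+|R_3|\lesssim e^2$.

The second term of $R_2$ is non-zero only if $\widehat\lambda<0$ and $a^*>\lo$. In that case $\lambda\ge0$, so $\widehat\lambda^-\le|\widehat\lambda-\lambda|\lesssim e$. Also $\widehat a=\min\widehat I$, so $a^*-\lo\lesssim e$. The first term is symmetric. Hence $|R_2|\lesssim e^2$.

Finally, \eqref{eq:branch} gives $\E|R_4|\lesssim\rho_N^2$. The total bias is $\lesssim\E e(X)^2+\rho_N^2=o_P(N^{-1/2})$.

\textbf{Step 4. Limit distribution.} All terms of $m$ and $\widehat m$ are bounded, and
\[
|\widehat m-m|+|\widehat a-a^*|\lesssim e(X)+1\{X\in B\}.
\]
The right side tends to zero in $L_2$, in probability. Step 3 and Chebyshev's inequality, applied in each fold, give
\[
\frac1{\sqrt N}\sum_{i=1}^N\big(\widehat m_i-\beta_U\widehat a(X_i)\big)=\frac1{\sqrt N}\sum_{i=1}^N\big(m_i-\beta_Ua^*(X_i)\big)+o_P(1).
\]
Moreover, $N^{-1}\sum_i\widehat a(X_i)\to_P\E a^*(X)\ge\E\lo_T(X)>0$. Thus $\widehat\beta_U$ is asymptotically linear with influence function $\varphi_U$. The same argument applies to $-Y$, and the central limit theorem gives the joint limit. The $L_2$ convergence also gives $\widehat\Omega\to_P\Omega$.

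\textbf{Step 5. A valid pilot.} Fit $\widehat s$ and $\widehat Q$ on half of the other folds. Let $\widehat H(b)$ be the average of $\max_{a\in\widehat I(X_i)}\{\widehat\Psi_U(a,X_i)-ba\}$ over the remaining half. The map $(a,s,Q)\mapsto\Psi_U$ is Lipschitz, with the supremum norm on $Q$. Hence $\widehat H(\beta_U)=o_P(N^{-1/4})$. With probability approaching one, $\widehat H$ decreases at rate at least $\E\lo_T(X)/2$. Its root, truncated to $[-2M,2M]$, therefore has the rate required in Assumption \ref{as:rates}.
\end{proof}

\end{document}
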